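\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\noindent{\bfseries Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\bigskip}
\newtheorem{propn}{Proposition}

\begin{document}
\title{\bf Orthogonality, Balance, and the Admissibility of Type III* Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Type III* hypothesis does not depend on the positive cell sample sizes. When those sizes are determined by chance, tests that hold their level in every realized design can therefore be compared by their overall power. Consider a main effect in a normal, hierarchical factorial model with all effects estimable, at least four levels per factor, and at least two error degrees of freedom, and let the levels be assigned at random to a given array of cell sizes. It is shown that the Type III* $F$-test is admissible if and only if its sum of squares is the ordinary one-way sum of squares or all pairwise differences of marginal means are estimated with equal variance. In every other case an exact test has strictly greater power at every alternative. One observation lost at random from a balanced layout has the same consequence for any effect with two or more degrees of freedom, provided that error and the terms in the remaining factors have at least three each. Tests with one degree of freedom remain admissible. The improvements constructed are small.
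\end{abstract}

\section{Introduction}
With the method of weighted squares of means, Yates (1934) gave unbalanced analysis of variance (ANOVA) a test of the same main effects that are tested in balanced layouts. Type III methods (Goodnight 1976) extended that idea to general factorial models. The argument that followed has mostly concerned whether these are the right hypotheses; see Nelder (1977) and Langsrud (2003).

LaMotte (2024) established what the hypotheses are, for an explicit formulation that he calls Type III*. Call a model \emph{self-contained}, or hierarchical, if it includes every term contained in any of its terms. He proved that in such a model the Type III* sum of squares (SS) for an estimable ANOVA effect tests exactly that effect. He proved also that the functions tested, with or without empty cells, are the same for all positive cell sizes. And he observed that this SS is uniquely best among SSs that test exactly those functions.

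Should someone who accepts the hypothesis then accept the test? For a fixed design the classical answer is yes. The $F$-test maximizes certain averages of power among similar tests (Wald 1942), and it is admissible, by the argument of Stein (1956). But cell sizes are often the result of chance. Treatments are assigned at random to the labels of a plan, and observations are lost. Because the Type III* hypothesis does not change with the outcome, it makes sense to ask for the overall probability of detecting a given alternative.

The purpose of this paper is to determine when that probability can be increased at every alternative at once. Competing tests must have level $\alpha$ \emph{in every realized design}, so nothing can be gained by trading level between designs, as in the example of Cox (1958). There are two main results.

Proposition \ref{main} concerns a main effect in a self-contained model with all effects estimable, at least four levels per factor, and at least two error degrees of freedom (df). If the levels are assigned at random to an array of cell sizes, the $F$-test is admissible iff the array is \emph{orthogonal} or \emph{variance-balanced} for that effect. In a two-factor layout meeting these conditions, Yates's test for rows is thus admissible iff $n_{ij}$ does not depend on $j$ or $\sum_j 1/n_{ij}$ does not depend on $i$.

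Proposition \ref{lost} concerns observations lost at random from a balanced layout, again with a self-contained model. Suppose that error and the terms in the other factors have at least three df each. Then the $F$-test for an effect is admissible iff the effect has one df. The same dichotomy holds for a class of layouts with empty cells. In both propositions, whenever the $F$-test is inadmissible, an exact, non-randomized test is strictly more powerful at every alternative, with the error variance unknown.

The closest earlier work is the ancillarity paradox of Brown (1990). He showed that the least-squares estimator of an intercept, admissible for each fixed design, can be inadmissible when the regressors are random. Wang (1999) found the paradox in the estimation of coverage, and Spiess (2017) in unbiased estimation of treatment effects. Their common mechanism, shrinkage of nuisance parameters in the manner of James and Stein (1961), is used here too. Exact tests steered by statistics independent of the usual test statistic appear in Hoff (2022) and Sengupta and Janson (2024), where the gain depends on prior information or sparsity. Cohen and Sackrowitz (1989) obtained exact tests that recover interblock information from random block effects. Here all effects are fixed and unrestricted.

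Shrinkage alone is not enough for tests when there are finitely many designs. Any change in a rejection region gives up some points, and those losses dominate at certain distant alternatives (Proposition \ref{far}). They can be made up only in another design that is less informative in the same direction. That is why balance and numerator df enter the answer.

The notation for factorial models follows LaMotte (2024). For a matrix $A$, $A'$ is its transpose, $\spn(A)$ its column space, and $\Pj_A$ the orthogonal projection onto $\spn(A)$. Euclidean length is $|\cdot|$, and \emph{iff} means if and only if. The level $\alpha\in(0,1)$ is arbitrary and fixed.

\section{When Type III* Tests Cannot Be Improved in the General Linear Model}\label{glm}
A design $d$ is drawn from a finite set $\cD$ and is observed. Its probability $\pi_d>0$ does not depend on the parameters. Given $d$,
\[
Y\sim N(A_d\gamma+B_d\theta,\ \sigma^2\id),\qquad \gamma\in\Re^m,\quad\theta\in\Re^\nu,\quad\sigma>0,
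\]
where $(A_d,B_d)$ has full column rank and leaves $r_d\ge1$ df for error. The hypothesis is H$_0:\theta=0$. The subscript $d$ is dropped when one design is under discussion. Define
\[
\Lambda=B'(\id-\Pj_A)B,\qquad M=(A'A)^{-1}A'B,\qquad u=\Lambda^{1/2}\theta .
\]
Then the error SS, $SSE$, and the vectors
\begin{align*}
s&=(A'A)^{-1}A'Y\sim N(\gamma+M\theta,\ \sigma^2(A'A)^{-1}),\\
t&=\Lambda^{-1/2}B'(\id-\Pj_A)Y\sim N(u,\ \sigma^2\id)
\end{align*}
are independent, and the numerator SS is $|t|^2$. Put
\[
\rho^2=|t|^2+SSE,\qquad z=|t|/\rho,\qquad \omega=t/|t|.
\]
Under H$_0$, the statistics $s,\rho,z,\omega$ are independent and $(s,\rho)$ is complete and sufficient. Also $\rho^2/\sigma^2\sim\chi^2_{\nu+r}$, $z^2\sim\mathrm{Beta}(\nu/2,r/2)$, and $\omega$ is uniform on the unit sphere. Let $Q(p)$ be the upper $p$-quantile of $z$ under H$_0$, and let $c=Q(\alpha)\in(0,1)$. The $F$-test is the indicator $F_d$ of $z>c$.

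A test is a list $\phi=(\phi_d)$ of critical functions. It has \emph{level} $\alpha$ if each $\phi_d$ rejects with probability at most $\alpha$ throughout H$_0$. It is \emph{exact} if those probabilities all equal $\alpha$. Its gain in power is
\[
\Delta=\sum_d\pi_d\Delta_d,\qquad \Delta_d=\E_{\theta,\gamma,\sigma}(\phi_d-F_d).
\]
The $F$-test is \emph{admissible} if no level-$\alpha$ test has $\Delta\ge0$ at every alternative and $\Delta>0$ at some alternative. It is \emph{strictly dominated} if an exact, non-randomized test has $\Delta>0$ for all $\theta\ne0$, all $\gamma$, and all $\sigma$.

For $\sigma=1$, let $\E_0$ denote expectation when $s$ has its actual distribution and, independently, $(\id-\Pj_A)Y$ has its null distribution. Then
\begin{equation}\label{lr}
\Delta_d=e^{-|u|^2/2}\,\E_0\big[(\phi_d-F_d)e^{u't}\big].
\end{equation}

The squared distance from $y$ to the mean vector is at least
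\begin{equation}\label{dist}
\rho^2-2\rho z\,u'\omega+|u|^2,
\end{equation}
with equality if $s=\gamma+M\theta$. Where the $F$-test accepts, (\ref{dist}) is at least $2J_d(\theta)$, where
\[
J_d(\theta)=\tfrac12(1-c_d^2)\,\theta'\Lambda_d\theta .
\]
Call $d$ a \emph{least informative} member of $\cR\subset\cD$ if $d\in\cR$ and $J_d(\theta)\le J_{d'}(\theta)$ for all $\theta$ and all $d'\in\cR$. The first proposition adapts the distant-alternatives argument of Birnbaum (1955) and Stein (1956).

\begin{propn}\label{far}
Suppose $\phi$ has level $\alpha$ and $\Delta\ge0$ at every alternative. Let $\cR$ be the set of designs for which $\phi_d\ne F_d$ on a set of positive measure. Then $\cR$ has no least informative member. In particular, the $F$-test is admissible if all the $\Lambda_d$ are multiples of one matrix, as they are when $\nu=1$.
\end{propn}

\pf Suppose $d$ is least informative in $\cR$. Because $\phi_d$ has level $\alpha$, it is less than 1 on a subset of $\{c<z<1\}$ of positive measure. Choose $y_0$ in $\{c<z<1\}$ such that $1-\phi_d$ has positive integral over every neighborhood of $y_0$, and let $s_0,\rho_0,z_0,\omega_0$ be its statistics. Choose $\theta$ and $\gamma$ so that $u=(\rho_0/z_0)\omega_0$ and $\gamma+M\theta=s_0$.

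By (\ref{dist}), the squared distance from $y_0$ to the mean is $(1-z_0^2)|u|^2<2J_d(\theta)$. Hence for some $\delta>0$ and all small $\sigma$, $\phi_d$ accepts with probability at least $\exp\{-(J_d(\theta)-\delta)/\sigma^2\}$. For each $d'\in\cR$, the acceptance region of $F_{d'}$ is at squared distance at least $2J_d(\theta)$ from the mean. Its probability is therefore at most $\exp\{-(J_d(\theta)-o(1))/\sigma^2\}$ as $\sigma\to0$. Thus $\Delta<0$ for small $\sigma$, a contradiction.

If the $\Lambda_d$ are proportional, every non-empty set of designs has a least informative member, and so $\cR$ is empty.\done

The second proposition uses the method of Blyth (1951).

\begin{propn}\label{line}
If there is a vector $\gamma_1$ such that $\spn(M_d)\subset\spn(\gamma_1)$ for every $d$, then the $F$-test is admissible.
\end{propn}

\pf Let $\phi$ have level $\alpha$ and $\Delta\ge0$ at every alternative. By continuity $\Delta\ge0$ on H$_0$, so $\phi$ is exact. By completeness,
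\begin{equation}\label{neyman}
\E_0(\phi_d-F_d\mid s,\rho)=0 .
\end{equation}
It suffices to show that $\Delta=0$ when $\sigma=1$ and $\gamma=\beta\gamma_1$, $\beta\in\Re$. Any other $(\gamma,\sigma)$ reduces to this case by translating and rescaling $y$. For $T\ge1$ let
\[
I_T=\iint\Delta(\theta,\beta\gamma_1)\,e^{-|\beta|/T}\,d\theta\,d\beta .
\]

Fix $d$, write $M\theta=(k'u)\gamma_1$, and change variables to $u$ and $b=\beta+k'u$. Let $f(b)=\E\exp(-|b-k'Z|/T)$, with $Z\sim N(0,\id)$. Then $\int f=2T$, and $\log f$ has Lipschitz constant $1/T$. Integrating (\ref{lr}) over $u$ shows that $d$ contributes to $I_T$ a fixed positive multiple of
\[
\int\E_0\big[(\phi_d-F_d)\,e^{\rho^2z^2/2}f(b-k't)\big]\,db ,
\]
where $s$ has mean $b\gamma_1$. The positive part of the integrand is confined to $z\le c$ and is integrable, which justifies the interchange. By (\ref{neyman}), the integrand can be replaced by
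\[
f(b)\,e^{c^2\rho^2/2}\,(\phi_d-F_d)\,\big[e^{\rho^2(z^2-c^2)/2+\vartheta}-1\big],
\]
where $\vartheta=\log\{f(b-k't)/f(b)\}$ satisfies $|\vartheta|\le|k|\rho/T$.

Because $(\phi_d-F_d)(z-c)\le0$, this is positive only if $|z^2-c^2|\le2|k|/(\rho T)$. Given $\rho$, that event has probability at most a constant times $1/(\rho T)$. On it the bracket is at most $(2|k|\rho/T)e^{2|k|\rho}$ in absolute value. Since $c<1$, the expectation is at most a constant times $f(b)/T^2$. Hence $I_T$ is at most a constant times $1/T$. But $I_T$ is non-negative and non-decreasing in $T$. So it is 0, and $\Delta=0$ by continuity.\done

\section{When Type III* Tests Can Be Improved}
The improved tests compare the usual $p$-value with a threshold that depends on $\omega$ and $s/\rho$. Fix a design. For small real $x$ and $\psi$, define $\tau=\tau(x,\psi)$ near 0 by
\begin{equation}\label{tau}
\int_{\psi-\tau}^{\psi+\tau}Q(\alpha+p)\,dp=2x .
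\end{equation}
This function is smooth and odd in $x$, and $\tau=x/c+O(x^2+\psi^2)$.

\begin{propn}\label{perturb}
Let $0<c^-<c<c^+<1$. There are constants $\eps_0>0$ and $C$ with the following property. Let $x$ and $\psi$ be functions of $(\omega,s/\rho)$, bounded in absolute value by $\eps_0$. Suppose that $x$ is odd in $\omega$, and that $\psi$ is even in $\omega$ with mean 0 over the sphere. Then the test that rejects when
\begin{equation}\label{test}
z>Q\big(\alpha+\psi+\tau(x,\psi)\big)
\end{equation}
is exact and scale-invariant. At $\sigma=1$ its gain is $\Delta_d=e^{-|u|^2/2}\E_0\Phi$, where, with $v=\rho\,u'\omega$,
\begin{equation}\label{expand}
\Big|\Phi-x\,\frac{\sinh cv}{c}-\psi\,(\cosh cv-1)\Big|\le C(x^2+\psi^2)\,v^2e^{c^+|v|},
\end{equation}
and
\begin{equation}\label{mono}
\Phi\ge\psi\,(\cosh c^-v-1)\quad\text{wherever }x=0\text{ and }\psi\ge0 .
\end{equation}
\end{propn}

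\pf Under H$_0$ the $p$-value is uniform and independent of $(\omega,s,\rho)$, and $\psi+\tau$ has mean 0 over $\omega$. So the test is exact. Apply (\ref{lr}), subtract $\E_0(\psi+\tau)=0$, and average over $\pm\omega$. This gives the stated gain with
\[
\Phi=\frac12\sum_{\pm}\int_0^{\psi\pm\tau}\big(e^{\pm vQ(\alpha+p)}-1\big)\,dp .
\]
Take $\eps_0$ so small that $Q$ stays in $[c^-,c^+]$ in these integrals. Then (\ref{mono}) is immediate. With $f(b)=e^b-1-b$, (\ref{tau}) gives
\[
\Phi=xv+\frac12\sum_\pm\int_0^{\psi\pm\tau}f(\pm vQ(\alpha+p))\,dp .
\]
Both $|f(b)|$ and $|b\,(df/db)|$ are at most $b^2e^{|b|}$. Hence each integral equals $(\psi\pm x/c)f(\pm cv)$, up to an error of the size allowed in (\ref{expand}). Adding the terms gives (\ref{expand}).\done

For a set $\cR$ of designs, write $J_*(\theta)=\min_{d\in\cR}J_d(\theta)$. In the next proposition, condition (i) is the one required by Proposition \ref{far}. Condition (ii) says that equally informative designs move the mean of $s$ in three independent directions, by amounts proportional to one linear function $h'\theta$.

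\begin{propn}\label{improve}
Suppose that $\cC\subset\cR\subset\cD$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] $\cR$ has no least informative member.
\item[(ii)] The designs in $\cC$ have the same $\Lambda$ and the same $r$, with $\nu+r\ge5$. There are a $3\times m$ matrix $L$, a vector $h\ne0$, and vectors $a_d\in\Re^3$ such that
\[
\sum_{d\in\cC}a_d=0\quad\text{and}\quad\sum_{d\in\cC}LM_d\theta\,a_d'=(h'\theta)\,\id_3\ \text{ for all }\theta .
\]
\item[(iii)] For $d\in\cC$, the inequality $J_d(\theta)>J_*(\theta)$ holds either at some $\theta$ with $h'\theta=0$ or at $\theta=\Lambda^{-1}h$.
\end{enumerate}
Then the $F$-test is strictly dominated, by a test that differs from it only on the designs in $\cR$.
\end{propn}

The test combines three changes. A James--Stein term gains power off the hyperplane $h'\theta=0$. A smaller term gains power on that hyperplane. A third enlarges each rejection region in the directions in which its design is least informative, and so covers all losses at distant alternatives.

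\bigskip
\pf By (i), $\nu\ge2$. Change coordinates in $\theta$, and rescale the $a_d$, so that $\Lambda=\id$ on $\cC$ and $h'\theta=\theta_1$. Write $\theta=(\theta_1,\theta_\perp)$ and $\omega=(\omega_1,\omega_\perp)$.

\medskip\noindent\emph{Construction.} For $d\in\cR$, let $\Omega_d$ be the set of unit vectors $\omega$ such that $J_d>J_*$ at $\Lambda_d^{-1/2}\omega$. It is open, symmetric about 0, and non-empty by (i). Choose a compact symmetric set $O_d\subset\Omega_d$ of positive measure.

For $d\in\cC$, make one common choice as follows. By (iii), $\Omega_d$ meets its mirror image under $\omega_1\mapsto-\omega_1$. It therefore contains a set
\[
O_d=\{\omega:\ |\omega_1|\in[b_1,b_2],\ \ \omega_\perp/|\omega_\perp|\in U\},
\]
where $0<b_1<b_2<1$ and $U=-U$ is closed, with non-empty interior in the unit sphere of $\Re^{\nu-1}$.

Let $\chi_d$ be the indicator of $O_d$, scaled to have mean 1 over the sphere. For $d\in\cC$ let $\zeta_d=\chi_d\cdot(|\omega_\perp|^2-\mu)$, with $\mu$ chosen to give mean 0. For $0<\eps\le1$ and $w\in\Re^3$, define
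\[
q(w,\rho)=\frac{1}{\eps^{-2}+|w|^2/\rho^2},\qquad G(w,\rho)=q(w,\rho)\,w .
\]
With derivatives taken in $w$, direct calculation gives
\begin{equation}\label{G}
q\le\eps^2,\qquad |G|^2\le\rho^2q,\qquad \mathrm{div}\,G\ge q,\qquad \|D^2G\|\le Cq^{3/2}/\rho\le C\eps q/\rho .
\end{equation}

Take $w=Ls$. Its covariance matrix varies with $d$. That variation is removed by adding noise, a device of the kind used by Khuri and Littell (1987). Choose $3\times3$ matrices $T_d$ so that $L(A_d'A_d)^{-1}L'+T_dT_d'$ is the same for all $d\in\cC$. Let $V=(V_1,V_2)$ be uniform on the unit sphere of $\Re^3\times\Re^{\nu+r-3}$, independent of the data, and put
\[
w_*=w+\rho\,T_dV_1,\qquad\rho_*=\rho|V_2| .
\]

Let $\kappa\ge1$ and $\eps\le\kappa^{-2}$. For $d\in\cR$, use the test (\ref{test}) with
\begin{align*}
x_d&=\frac{\eps}{\pi_d\,\rho}\,\chi_d(\omega)\,\omega_1\,a_d'\,\E_V G(w_*,\rho_*),\\
\psi_d&=\eps^{3/2}\,\{1-\chi_d(\omega)+\kappa\,\zeta_d(\omega)\}\,q(w,\rho),
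\end{align*}
where $x_d=\zeta_d=0$ if $d\notin\cC$. For $d\notin\cR$ use $F_d$. Since $V$ is integrated out, the test is not randomized. By (\ref{G}), $x_d$ and $\psi_d$ are uniformly $O(\eps^2)$. So Proposition \ref{perturb} applies for small $\eps$, the test is exact, and it is enough to consider $\sigma=1$.

Below, $C$ denotes positive constants that do not depend on $\theta$, $\gamma$, $\kappa$, or $\eps$, and $\E_0$ includes expectation over $V$.

\medskip\noindent\emph{Step 1. Two bounds.} Put $w_0=L\gamma$ and $W=\eps^{-2}+|w_0|^2$. For every $\xi\in\Re^3$,
\begin{equation}\label{q}
\frac{\min(1,\rho^2)}{2(1+|\xi|^2)}\ \le\ W\,q(w_0+\xi,\rho)\ \le\ 2(1+|\xi|^2)\max(1,\rho^2).
\end{equation}

Next, for $d\in\cR$, $\omega\in O_d$, and $\theta\ne0$,
\[
|u|^2-c^2(u'\omega)^2\ \ge\ 2J_d(\theta)\ \ge\ 2J_*(\theta).
\]
The first inequality is strict unless $u$ is a multiple of $\omega$, and in that case the second is strict. By compactness there are $\delta>0$ and $c_d^+\in(c_d,1)$ such that
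\[
|u|^2-(c^+u'\omega)^2\ge2J_*(\theta)+6\delta|\theta|^2
\]
for all such $d$, $\omega$, and $\theta$. Put
\[
\bar v=\rho\max_{\omega\in O_d}|u'\omega|,\qquad \cE(\theta)=\exp\{-J_*(\theta)-2\delta|\theta|^2\}.
\]

Call a random quantity \emph{moderate} if its size is at most $C(1+|\theta|+\rho+|w-\E_0w|)^C$, with an extra factor $1+1/\rho_*$ allowed when $d\in\cC$. Because $V_2$ has at least two coordinates, $\E|V_2|^{-1}<\infty$. Also $\E_0(\rho^je^{b\rho})\le C(1+b)^Ce^{b^2/2}$ for $b\ge0$ and fixed $j\ge-1$. Therefore
\begin{equation}\label{moderate}
e^{-|u|^2/2}\,\E_0\big[\,|Z|\,e^{c^+\bar v}\big]\le C\,\cE(\theta)\quad\text{for moderate }Z .
\end{equation}
By (\ref{q}), $Wq(w,\rho)$ and $Wq(w_*,\rho_*)$ are moderate.

\medskip\noindent\emph{Step 2. The contribution from $\omega\notin O_d$.} There $x_d=0$ and $\psi_d=\eps^{3/2}q$, so every design contributes non-negatively, by (\ref{mono}). Given $\theta\neq0$, choose $d\in\cR$ with $J_d(\theta)=J_*(\theta)$. Then $u/|u|\notin\Omega_d$, so its distance from $O_d$ is bounded below.

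Fix $\tilde c<c^-<c$, with $\tilde c>0$ so close to $c$ that $(c^2-\tilde c^2)|u|^2\le\delta|\theta|^2$ for all $\theta$. A spherical cap about $u/|u|$ of small fixed radius misses $O_d$, and on it $c^-v\ge\tilde c\rho|u|$. For $b\ge0$,
\[
\E_0\big[\min(1,\rho^2)(\cosh b\rho-1)\big]\ge C^{-1}\min(1,b^2)\,e^{b^2/2}.
\]
To see this, use $\cosh b\rho-1\ge b^2\rho^2/2$ when $b\le1$, and restrict $\rho$ to $[b,b+1]$ when $b>1$. Take $b=\tilde c|u|$ and use the lower bound in (\ref{q}). After polynomial factors are absorbed into $e^{-\delta|\theta|^2/2}$, the contribution to $W\Delta$ is at least
\begin{equation}\label{s2}
C^{-1}\eps^{3/2}\,|\theta|^2\,e^{\delta|\theta|^2}\,\cE(\theta).
\end{equation}

\medskip\noindent\emph{Step 3. Error terms on $O_d$.} On $O_d$ use (\ref{expand}). By (\ref{G}), $x_d^2\le C\eps^2\E_Vq(w_*,\rho_*)$ and $\psi_d^2\le C\eps^2q(w,\rho)$. Also $\cosh cv-1\le v^2e^{c|v|}$. By (\ref{moderate}), the remainder in (\ref{expand}) and the term in $1-\chi_d$ together contribute to $W\Delta$ at least
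\begin{equation}\label{s3}
-C\eps^{3/2}\,|\theta|^2\,\cE(\theta).
\end{equation}
The terms in $\zeta_d$ and $x_d$ remain. They occur only for $d\in\cC$, where $u=\theta$.

\medskip\noindent\emph{Step 4. The term in $\zeta_d$.} Put $\beta=c\rho\theta$. By the symmetries of $\zeta_d$,
\begin{align*}
\E_\omega[\zeta_d(\cosh\beta'\omega-1)]&=\E_\omega[\zeta_d\cosh\beta_\perp'\omega_\perp]\\
&\quad+\E_\omega[\zeta_d(\cosh\beta_1\omega_1-1)\cosh\beta_\perp'\omega_\perp].
\end{align*}
Under the uniform distribution on $O_d$, the length and direction of $\omega_\perp$ are independent. With moments taken under that distribution, the first term on the right is
\[
\sum_{j\ge1}\frac{1}{(2j)!}\,\mathrm{Cov}\big(|\omega_\perp|^2,|\omega_\perp|^{2j}\big)\,\E\Big(\frac{\beta_\perp'\omega_\perp}{|\omega_\perp|}\Big)^{2j}.
\]
Every summand is non-negative, and the first is at least $C^{-1}|\beta_\perp|^2$. The second term on the right is at least $-C\beta_1^2e^{c\bar v}$, because $|\beta_1\omega_1|+|\beta_\perp'\omega_\perp|\le c\bar v$ on $O_d$. By (\ref{q}) and (\ref{moderate}), the contribution to $W\Delta$ is at least
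\begin{equation}\label{s4}
\kappa\,\eps^{3/2}\big\{C^{-1}|\theta_\perp|^2e^{-|\theta|^2}-C\theta_1^2\,\cE(\theta)\big\}.
\end{equation}

\medskip\noindent\emph{Step 5. The term in $x_d$.} Its contribution to $\Delta$ is
\begin{equation}\label{odd}
\eps\,e^{-|\theta|^2/2}\sum_{d\in\cC}\E_0\big[k(\rho)\,a_d'G(w_*,\rho_*)\big],
\end{equation}
where, by the mirror symmetry of $O_d$,
\[
k(\rho)=\frac{\E_\omega[\chi_d\,\omega_1\sinh cv]}{c\rho}
=\frac{\E_\omega[\chi_d\,\omega_1\sinh(c\rho\theta_1\omega_1)\cosh(c\rho\theta_\perp'\omega_\perp)]}{c\rho}.
\]
This function is the same for all $d\in\cC$. With $k(0)$ its limit at 0,
\[
\theta_1k(\rho)\ge C^{-1}\theta_1^2,\qquad |k(\rho)|\le C|\theta|e^{c\bar v},\qquad|k(\rho)-k(0)|\le C\rho^2|\theta|^3e^{c\bar v}.
\]

Write $w_*=w_0+LM_d\theta+\xi_*$. Under $\E_0$, $\rho V$ is standard normal. By the choice of $T_d$, the distribution of $(\xi_*,\rho_*)$ is therefore the same for all $d\in\cC$. So is that of $(\rho,\rho_*)$, and $\E_0(\xi_*\mid\rho,\rho_*)=0$. Taylor's theorem, (\ref{G}), and (\ref{q}) give
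\begin{align}
G(w_*,\rho_*)&=G(w_0+\xi_*,\rho_*)+DG(w_0,\rho_*)LM_d\theta+\eps|\theta|Z_1/W,\label{t1}\\
G(w_0+\xi_*,\rho_*)&=G(w_0,\rho_*)+DG(w_0,\rho_*)\xi_*+\eps Z_2/W,\label{t2}
\end{align}
with $Z_1$ and $Z_2$ moderate.

Substitute (\ref{t1}) in (\ref{odd}). For its first term, split $k(\rho)$ into $k(0)$ and $k(\rho)-k(0)$. The part with $k(0)$ vanishes exactly, since $\sum a_d=0$. In the other part use (\ref{t2}), whose first term cancels over $d$ and whose second has conditional mean 0. By (\ref{moderate}), the terms in $Z_1$ and $Z_2$ change (\ref{odd}) by at most $C\eps^2|\theta|^2\cE(\theta)/W$. For the middle term of (\ref{t1}), condition (ii) gives
\[
\sum_{d\in\cC}a_d'\,DG(w_0,\rho_*)\,LM_d\theta=\theta_1\,\mathrm{div}\,G(w_0,\rho_*).
\]
This divergence is at least $\min(1,\rho_*^2)/(2W)$. The contribution to $W\Delta$ is therefore at least
\begin{equation}\label{s5}
C^{-1}\eps\,\theta_1^2\,e^{-|\theta|^2}-C\eps^2|\theta|^2\,\cE(\theta).
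\end{equation}

\medskip\noindent\emph{Step 6. Choice of $\kappa$ and $\eps$.} Add (\ref{s2}), (\ref{s3}), (\ref{s4}), and (\ref{s5}). For one constant $C$,
\begin{align*}
\frac{W\Delta}{\eps^{3/2}}\ \ge\ &|\theta_\perp|^2\Big[C^{-1}\kappa\,e^{-|\theta|^2}+\cE(\theta)\big(C^{-1}e^{\delta|\theta|^2}-C\big)\Big]\\
&+\theta_1^2\Big[C^{-1}\eps^{-1/2}e^{-|\theta|^2}+\cE(\theta)\big(C^{-1}e^{\delta|\theta|^2}-C-C\kappa\big)\Big].
\end{align*}
In each bracket the second summand is positive outside a bounded set. Choose $\kappa$ so large that the first bracket is positive for all $\theta$. Then choose $\eps$ so small that the second is too. It follows that $\Delta>0$ for every $\theta\ne0$ and every $\gamma$.\done

\section{Dummy Variable Models with Randomized Levels}
Let $f$ factors have $a_1,\ldots,a_f$ levels, and let $\eta$ be the vector of cell means. An array $d$ of cell sizes determines the incidence matrix $\K$ with $\E(Y)=\K\eta$. For a binary $f$-tuple $j$, let $H_j$ be the Kronecker product whose $k$-th factor is $\one\one'/a_k$ if $j_k=0$ and $\id-\one\one'/a_k$ if $j_k=1$. Then $H_j\eta$ is the ANOVA effect named by $j$. A self-contained list $\mathcal J$ of terms specifies the model $\eta\in\mathcal M=\sum_{j\in\mathcal J}\spn(H_j)$.

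Call $d$ \emph{regular} if $\K$ is one-to-one on $\mathcal M$, so that all effects are estimable, and there is at least one error df. Regular arrays can have empty cells if the model is not saturated. For a designated effect $j_*\in\mathcal J$, let $\Theta=\spn(H_{j_*})$ and let $\Gamma$ be its orthogonal complement in $\mathcal M$. Write $\eta=\gamma+\theta$, with $\gamma\in\Gamma$ and $\theta\in\Theta$. By LaMotte (2024, Sections 2 and 4), in every regular array the Type III* SS for $j_*$ is the increase in $SSE$ due to the restriction $\theta=0$. Thus Section \ref{glm} applies, in orthonormal coordinates on $\Gamma$ and $\Theta$.

Let $\mathcal G$ be the group of permutations of the levels of each factor. It acts orthogonally on each $\spn(H_j)$, and for $g\in\mathcal G$,
\begin{equation}\label{equiv}
\Lambda_{gd}=g\Lambda_dg^{-1},\qquad M_{gd}=gM_dg^{-1}.
\end{equation}
To \emph{randomize the levels} of $d$ is to use the array $gd$, with $g$ uniform on $\mathcal G$. The cell means stay attached to the actual levels.

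Now let $j_*$ be the main effect of the first factor. Say that $d$ is \emph{orthogonal} for this effect if its Type III* SS is the one-way SS between levels of that factor. The former is the SS for the subspace $\{\K(\theta-M\theta):\theta\in\Theta\}$. The latter is the SS for the vectors in $\K(\Theta+\spn(\one))$ that are orthogonal to $\one$. Hence $d$ is orthogonal iff $M\theta\in\spn(\one)$ for all $\theta$.

Say that $d$ is \emph{variance-balanced} for this effect if the least-squares estimates of all pairwise differences between its marginal means have equal variance. Those variances determine the covariance matrix of $\hat\theta$. So $d$ is variance-balanced iff $\Lambda$ is a multiple of the identity.

\begin{propn}\label{main}
Consider a main effect in a self-contained model in which every factor has at least four levels. Let $d$ be a regular array with at least two error df, and randomize its levels. The Type III* $F$-test is admissible iff $d$ is orthogonal or variance-balanced for that effect. Otherwise it is strictly dominated.
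\end{propn}

\pf By (\ref{equiv}), Proposition \ref{far} applies if $d$ is variance-balanced, and Proposition \ref{line} applies if $d$ is orthogonal. Suppose it is neither. Let $\mathcal G_0$ consist of the permutations that fix the levels of the first factor. It will be shown that $\cR=\mathcal Gd$ and $\cC=\mathcal G_0d$ satisfy the conditions of Proposition \ref{improve}.

\emph{Condition (i).} All members of $\cR$ have the same $c$ and the same $\det\Lambda$. If one were least informative, all the $\Lambda_{gd}$ would be equal. Then $\Lambda_d$ would commute with all permutations of the first factor, and $d$ would be variance-balanced.

\emph{Condition (ii).} Here $\nu+r\ge3+2$. The group $\mathcal G_0$ fixes every vector in $\Theta$, so $\Lambda_{gd}=\Lambda_d$ and $M_{gd}=gM_d$ for $g\in\mathcal G_0$. Because $d$ is not orthogonal, $H_jM_d\ne0$ for some $j$ that involves a factor other than the first. Write $\spn(H_j)=\mathcal U\otimes\mathcal V$, where $\mathcal U$ belongs to the first factor and $\mathcal V$ to the others. Then $\dim\mathcal V\ge3$. For some $p\in\mathcal U$, the map $L_0=(p'\otimes\id)H_j$ into $\mathcal V$ has $L_0M_d\ne0$, and it commutes with the action of $\mathcal G_0$. Choose orthonormal $v_1,v_2,v_3\in\mathcal V$ with $h=(L_0M_d)'v_1\ne0$, and put $L=(v_1,v_2,v_3)'L_0$.

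Permutation matrices span the matrices whose row and column sums are all equal. On the contrasts of one factor they therefore span all linear maps. Taking Kronecker products, the members of $\mathcal G_0$ span all linear maps on $\mathcal V$. Their sum is 0 on $\mathcal V$, so the coefficients can be taken to sum to 0. Thus for $i=1,2,3$ there are numbers $b_{gi}$ with $\sum_gb_{gi}=0$ and $\sum_gb_{gi}\,g=v_iv_1'$ on $\mathcal V$. Then $\sum_gb_{gi}LM_{gd}\theta$ is $h'\theta$ times the $i$-th unit vector. For $d'\in\cC$, let $a_{d'}$ be the sum of $(b_{g1},b_{g2},b_{g3})'$ over those $g$ with $gd=d'$. This gives (ii).

\emph{Condition (iii).} Identify $\Theta$ with the vectors in $\Re^{a_1}$ that sum to 0, and write $\Lambda=\Lambda_d$. Suppose the first alternative in (iii) fails, so that $J_d=J_*$ on $h^\perp$. Let $e$ be an elementary contrast, that is, a difference $e_i-e_k$ of two unit coordinate vectors. Interchanging levels $i$ and $k$ sends $\theta$ to $\theta-(e'\theta)e$. It changes $\theta'\Lambda\theta$ by
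\[
(e'\theta)\,\{(e'\Lambda e)e-2\Lambda e\}'\theta ,
\]
which must be non-negative on $h^\perp$. If $e\notin\spn(h)$, the first linear factor is not identically 0 on $h^\perp$, so the second is a multiple of it there. Hence, for some number $\lambda_e$,
\begin{equation}\label{root}
\Lambda e-\lambda_ee\in\spn(h).
\end{equation}

Choose $k$ with $h_k=0$ if there is one, and any $k$ otherwise. The contrasts $e_i-e_k$, $i\ne k$, form a basis of $\Theta$ in which $h$ has at least two non-zero coordinates. None of them is in $\spn(h)$, and at most one pair of them is linearly dependent modulo $h$. For any other pair $e,\tilde e$, apply (\ref{root}) to $e$, $\tilde e$, and $e-\tilde e$ to get $\lambda_e=\lambda_{\tilde e}$. There are at least three basis vectors, so they all share one value $\lambda$. The symmetric map $\Lambda-\lambda\id$ then has range in $\spn(h)$, and so
\[
\Lambda=\lambda\id+\beta hh' .
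\]
Here $\beta\ne0$, because $d$ is not variance-balanced.

Choose $g$ so that $gh$ is not a multiple of $h$. If $\beta<0$, then $J_{gd}(\theta)<J_d(\theta)$ at any $\theta$ orthogonal to $h$ but not to $gh$, contrary to the supposition. Hence $\beta>0$, and $J_{gd}(h)<J_d(h)$ by the Cauchy--Schwarz inequality. Since $\Lambda^{-1}h$ is a multiple of $h$, the second alternative in (iii) holds.\done

The dominating test can be used whenever the relabelings of such an array occur with equal positive probability, whatever other arrays may occur.

There is also a consequence for the fixed array $d$. Relabel the data by $g$, apply $\phi_{gd}$, and average the resulting critical functions over $\mathcal G$. This gives one exact, randomized test for $d$. Its average power exceeds that of the $F$-test under every prior distribution on the alternatives that is invariant to permutations of the levels.

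\section{Lost Observations and Empty Cells}
Suppose a plan has $N$ observations in each of its filled cells, and observations are lost independently of the responses. A \emph{single-loss} array is one in which exactly one observation is missing. Two settings are considered.

\begin{enumerate}
\item[(a)] The plan has no empty cells, the model is self-contained, and $j_*$ is any of its effects. The terms other than the intercept that involve none of the factors in $j_*$ have at least three df in all. Every array in $\cD$ is regular.
\item[(b)] The model is the saturated model for two factors, A and B, and $j_*$ is the A main effect. The pattern of empty cells is arbitrary, except that four levels of B occur with exactly the same set of two or more levels of A. Every array in $\cD$ has the same empty cells as the plan and at least one error df.
\end{enumerate}

In (b) the ANOVA effect need not be estimable, and the Type III* hypothesis can include what LaMotte (2024) calls lagniappe contrasts. Regard $\eta$ as an array on the filled cells. In his notation, $\K'N_{01}$ spans the arrays with zero row and column sums, whatever the positive cell sizes. The restricted model $\Gamma$ is spanned by those arrays and the arrays that are constant within columns. Its orthogonal complement $\Theta$ consists of the arrays
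\begin{equation}\label{lagniappe}
\theta_{ij}=\beta_i-\bar\beta_{(j)},
\end{equation}
where $\bar\beta_{(j)}$ is the average of the $\beta_i$ over the filled cells of column $j$.

\begin{propn}\label{lost}
In setting (a) or (b), suppose that every single-loss array has positive probability and at least three error df. The Type III* $F$-test is admissible if its numerator has one df. It is strictly dominated if its numerator has two or more.
\end{propn}

\pf The case $\nu=1$ is in Proposition \ref{far}. Let $\nu\ge2$, and let $\cR$ be the set of single-loss arrays. Index them by the cell $\ell$ in which the loss occurs. Let $p_\ell$ and $h_\ell$ be the orthogonal projections of the indicator of that cell on $\Gamma$ and $\Theta$, so that $h_\ell'\theta=\theta_\ell$. Then $A'A=N\id-p_\ell p_\ell'$, $A'B=-p_\ell h_\ell'$, and $B'B=N\id-h_\ell h_\ell'$. Hence
\[
M_\ell=-\frac{p_\ell h_\ell'}{N-|p_\ell|^2},\qquad
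\theta'\Lambda_\ell\theta=N|\theta|^2-\frac{N\theta_\ell^2}{N-|p_\ell|^2}.
\]
For each $\ell$ there is a non-zero $\theta\in\Theta$ with $\theta_\ell=0$. It is non-zero in some other cell, so $J_\ell(\theta)>J_*(\theta)$. This proves (i) of Proposition \ref{improve}, and also (iii) with $h=h_\ell$.

For (ii) it is enough to find a set $\cC$ of cells with a common $h_\ell\ne0$ and a common $|p_\ell|$, such that the differences of their $p_\ell$ span at least three dimensions. Then $L$ can be chosen to map that span onto $\Re^3$, and the $a_d$ exist.

In (a), take the cells that share one combination of levels of the factors in $j_*$. They have the same $h_\ell\neq0$. They have the same $|p_\ell|$ because each $H_j$ has constant diagonal. Let $\mathcal V\subset\Gamma$ be the span of the terms described in (a). A vector in $\mathcal V$ that is orthogonal to all the differences is constant on $\cC$. It is then constant on all cells, and so it is 0. The differences therefore span at least $\dim\mathcal V\ge3$ dimensions.

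In (b), take four filled cells in one row, one from each of the four matching columns. By (\ref{lagniappe}) they have the same $h_\ell\ne0$, and $|p_\ell|^2=1-|h_\ell|^2$. The differences of their $p_\ell$ are differences of cell indicators, which span three dimensions.\done

Only single-loss arrays are treated differently from the $F$-test, so only their relative probabilities matter. If observations are lost independently with a common probability, and the analysis is conditioned on the array belonging to $\cD$, those arrays are equally likely. One test then dominates for every loss probability in $(0,1)$, and that probability need not be known.

\section{Summary, Examples, and Conclusion}
Two things protect the $F$-test when the design is drawn from a finite set. One is that the designs have proportional information matrices, as happens with randomized levels under variance balance, and always with one df. The other is that the tested effect shifts the restricted estimate of the nuisance parameters in at most one direction, as happens under orthogonality. Under the conditions of Proposition \ref{main}, the test is admissible in these two cases and in no others.

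As a first example, consider Yates's test for rows in the saturated two-factor model with no empty cells. The estimated marginal means are independent, with variances proportional to $\sum_j1/n_{ij}$. With three or more rows, variance balance means that these sums are equal. Orthogonality means that the array $n_{ij}(\theta_i-\bar\theta)$ lies in $\Theta$ for every $\theta$, where $\bar\theta$ is the mean weighted by the row totals. That holds iff $n_{ij}$ does not depend on $j$. Compare
\[
\begin{bmatrix}1&1&1&1\\2&2&2&2\\2&2&2&2\\2&2&2&2\end{bmatrix},\qquad
\begin{bmatrix}1&2&2&2\\2&1&2&2\\2&2&1&2\\2&2&2&1\end{bmatrix},\qquad
\begin{bmatrix}1&2&2&2\\2&2&2&2\\2&2&2&2\\2&2&2&2\end{bmatrix}.
\]
With randomized levels, the test is admissible for the first array, which is orthogonal, and for the second, which is variance-balanced. It is strictly dominated for the third, although that array is the closest to having equal cell sizes.

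As a second example, take a connected incomplete block design with blocks of equal size and the additive fixed-effects model. Assume at least four treatments, four blocks, and two error df. Assign treatments to labels at random, and assign the sets of labels to the actual blocks at random. Orthogonality here means proportional frequencies, which empty cells rule out. So the intrablock $F$-test is admissible iff the design is variance-balanced. It is admissible for a balanced incomplete block design. It is strictly dominated for the design that uses each of the blocks $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{4,1\}$ twice.

These results have limits. Proposition \ref{main} does not classify arrays in which some factor has fewer than four levels, and no inadmissibility result is obtained for the interaction of all the factors. The dominating tests are not invariant to translations of the nuisance effects, which is how they escape the classical optimality theorems. They are small perturbations of the $F$-test, built to prove that it can be beaten, and they are not proposed for routine use. How large a uniform improvement can be is not determined here.

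The conclusion concerns the standing of the method. The Type III* SS is the best SS for its hypothesis, and its $F$-test is admissible in each design taken alone. Yet when imbalance arises by chance, in the ways treated above, the same hypothesis can often be tested at exactly the same level with greater power against every alternative.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Annals of Mathematical Statistics} 26, 21--36.
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Annals of Mathematical Statistics} 22, 22--42.
\item Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Annals of Statistics} 18, 471--493.
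\item Cohen, A. and H. B. Sackrowitz (1989). Exact tests that recover interblock information in balanced incomplete blocks designs. \emph{Journal of the American Statistical Association} 84, 556--559.
\item Cox, D. R. (1958). Some problems connected with statistical inference. \emph{Annals of Mathematical Statistics} 29, 357--372.
\item Goodnight, J. H. (1976). The General Linear Models procedure. \emph{Proceedings of the First International SAS User's Group}. SAS Institute.
\item Hoff, P. (2022). Smaller $p$-values via indirect information. \emph{Journal of the American Statistical Association} 117, 1254--1269.
\item James, W. and C. Stein (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium} 1, 361--379.
\item Khuri, A. I. and R. C. Littell (1987). Exact tests for the main effects variance components in an unbalanced random two-way model. \emph{Biometrics} 43, 545--560.
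\item LaMotte, L. R. (2024). Essential properties of Type III* methods. arXiv:2402.19029.
\item Langsrud, \O. (2003). ANOVA for unbalanced data: Use Type II instead of Type III sums of squares. \emph{Statistics and Computing} 13, 163--167.
\item Nelder, J. A. (1977). A reformulation of linear models. \emph{Journal of the Royal Statistical Society, Series A} 140, 48--77.
\item Sengupta, S. and L. Janson (2024). The $\ell$-test: Leveraging sparsity in the Gaussian linear model for improved inference. arXiv:2406.18390.
\item Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.
\item Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. \emph{Annals of Mathematical Statistics} 27, 616--623.
\item Wald, A. (1942). On the power function of the analysis of variance test. \emph{Annals of Mathematical Statistics} 13, 434--439.
\item Wang, H. (1999). Brown's paradox in the estimated confidence approach. \emph{Annals of Statistics} 27, 610--626.
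\item Yates, F. (1934). The analysis of multiple classifications with unequal numbers in the different classes. \emph{Journal of the American Statistical Association} 29, 51--66.
\end{list}
\end{document}
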